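\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of the LAN property for a linear model with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kohatsu-Higa, Nualart and Tran proved local asymptotic normality (LAN) for the sum of a Brownian motion with drift and a compensated Poisson process, sampled at high frequency, when the drift, the volatility and the intensity are all unknown. We give an elementary proof of their theorem under the same hypotheses. If the Gaussian and Poisson increments are seen separately, the likelihood ratio is an explicit function of three sums. The data determine these sums asymptotically: two by reducing the increments modulo one, and the third through the last observation. No stochastic calculus and no estimate of the transition density is needed.

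\medskip
\noindent\textbf{R\'esum\'e. Une preuve courte de la propri\'et\'e LAN pour un mod\`ele lin\'eaire avec sauts.}
Nous red\'emontrons de fa\c{c}on \'el\'ementaire, sous les m\^emes hypoth\`eses, le th\'eor\`eme de normalit\'e asymptotique locale de Kohatsu-Higa, Nualart et Tran. Si l'on observe s\'epar\'ement les accroissements gaussiens et poissonniens, le rapport de vraisemblance est une fonction explicite de trois sommes. On les retrouve asymptotiquement gr\^ace aux accroissements r\'eduits modulo un et \`a la derni\`ere observation.
\end{abstract}

\section{Introduction and main result}

Let $B$ be a standard Brownian motion and $N$ an independent Poisson process of intensity $\lambda$, both defined on a probability space $(\Omega,\mathcal F,\P)$. Given $x\in\R$, put
\begin{equation}\label{model}
X_t=x+\theta t+\sigma B_t+N_t-\lambda t,\qquad t\ge 0.
\end{equation}
The unknown parameter $(\theta,\sigma,\lambda)$ may be any point of $\R\times(0,\infty)^2$. This covers the products of closed intervals considered in \cite{KNT}, boundary points included. Expectations and limits are taken under $\P$, that is, at the fixed parameter $(\theta,\sigma,\lambda)$. We write $\Rightarrow$ for convergence in law and $o_\P(1)$ for a sequence tending to zero in probability.

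The data are $X^n=(X_{t_1},\dots,X_{t_n})$, where $t_k=k\Delta_n$; the initial value $X_{t_0}=x$ is known. The only hypothesis on the sampling is
\begin{equation}\label{hf}
\Delta_n\to0\quad\text{and}\quad T_n:=n\Delta_n\to\infty .
\end{equation}
The increments of $X$ are independent Poisson mixtures of Gaussian variables, so $X^n$ has a strictly positive density $p(\cdot\,;(\theta,\sigma,\lambda))$. For $z=(u,v,w)\in\R^3$, define
\[
\theta_n=\theta+\frac{u}{\sqrt{T_n}},\quad
\sigma_n=\sigma+\frac{v}{\sqrt n},\quad
\lambda_n=\lambda+\frac{w}{\sqrt{T_n}},\qquad
L_n=\frac{p(X^n;(\theta_n,\sigma_n,\lambda_n))}{p(X^n;(\theta,\sigma,\lambda))},
\]
where $n$ is always taken so large that $\sigma_n$ and $\lambda_n$ are positive.

We prove the following result. Its last assertion is the main theorem of Kohatsu-Higa, Nualart and Tran \cite[Theorem 1.1]{KNT}.

\begin{theorem}\label{main}
Suppose that \eqref{hf} holds, fix $(\theta,\sigma,\lambda)$, and let
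\[
\Gamma=\frac1{\sigma^2}
\begin{pmatrix}1&0&-1\\0&2&0\\-1&0&1+\frac{\sigma^2}{\lambda}\end{pmatrix}.
\]
There are $X^n$-measurable random vectors $\widehat S_n\Rightarrow\mathcal N(0,\Gamma)$ such that, for every $z\in\R^3$,
\begin{equation}\label{lan}
\log L_n=z^{\mathsf T}\widehat S_n-\tfrac12z^{\mathsf T}\Gamma z+o_\P(1).
\end{equation}
In particular, $\log L_n\Rightarrow z^{\mathsf T}\mathcal N(0,\Gamma)-\frac12z^{\mathsf T}\Gamma z$. Thus the model is LAN with rate $(\sqrt{n\Delta_n},\sqrt n,\sqrt{n\Delta_n})$ and asymptotic Fisher information $\Gamma$.
\end{theorem}

The proof in \cite{KNT} follows Gobet \cite{G01,G02}. It represents the derivatives of the transition density by Malliavin calculus and Girsanov's theorem, controls the remainders by large deviation estimates conditional on the number of jumps, and ends with a limit theorem for triangular arrays. That method is designed with state-dependent coefficients in view; see \cite{KNT2,T15}, and \cite{OU} for another approach based on approximating the transition density. The present argument is specific to the model \eqref{model}. It never differentiates or estimates the transition density, and the only limit theorem it needs is the classical central limit theorem.

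Two ideas are borrowed. The first is that LAN passes from a richer experiment to a poorer one when the latter determines the central sequence asymptotically. This principle is classical; see Le Cam and Yang \cite{LY}. It was applied to jump diffusions with known volatility by Becheri, Drost and Werker \cite{BDW}. Ning \cite{N26} and Ning and Shimizu \cite{NS26} applied it to drift parameters of continuous diffusions under \eqref{hf} alone, centering the approximation on each interval so that the errors are orthogonal. Our Lemma \ref{transfer} is a form of \cite[Lemma 4.1]{N26}, and we prove it in full by the same truncation. The second idea is to remove integer jumps by subtracting the nearest integer from each increment, as Mariucci does in \cite[Lemma 2.2]{M15} to compare whole samples in total variation.

Our contribution is the way these ideas are combined. The richer experiment cannot be the continuous path, because path laws with different volatilities are mutually singular. We use instead the Gaussian and Poisson increments on the grid. We also make no attempt to identify all the jumps: when $\Delta_n$ decreases slowly enough, rounding fails on some interval with probability tending to one. It suffices to recover two centered Gaussian sums in $L^2$, which takes one variance bound. The Poisson sum is then read off from $X_{T_n}$.

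\section{Preliminaries}

This section contains the three facts on which the proof rests. For $0\le k\le n-1$, let
\[
\xi_k=\frac{B_{t_{k+1}}-B_{t_k}}{\sqrt{\Delta_n}},\qquad
\nu_k=N_{t_{k+1}}-N_{t_k},\qquad h_n=\sigma\sqrt{\Delta_n}.
\]
The variables $\xi_k$ and $\nu_k$ are all independent, with laws $\mathcal N(0,1)$ and Poisson$(\lambda\Delta_n)$ respectively. By \eqref{model},
\begin{equation}\label{incr}
Y_k:=X_{t_{k+1}}-X_{t_k}-(\theta-\lambda)\Delta_n=h_n\xi_k+\nu_k .
\end{equation}
Set
\[
a=\frac{u-w}{\sigma},\qquad b=\frac v\sigma,\qquad c=\frac w\lambda,\qquad r_n=1+\frac b{\sqrt n}.
\]
Let $Q_n$ be the law on $\R^n\times\mathbb N^n$ with independent coordinates, the first $n$ being $\mathcal N(a/\sqrt n,r_n^2)$ and the last $n$ being Poisson$(\lambda_n\Delta_n)$. Let $Z_n$ be the density of $Q_n$ with respect to the law of $(\xi,\nu)=((\xi_k)_k,(\nu_k)_k)$, evaluated at $(\xi,\nu)$. Then $Z_n>0$, $\E Z_n=1$, and
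\begin{equation}\label{Z}
\log Z_n=\sum_{k=0}^{n-1}\left(\frac{\xi_k^2}{2}-\frac{(\xi_k-a/\sqrt n)^2}{2r_n^2}-\log r_n\right)
+N_{T_n}\log\frac{\lambda_n}{\lambda}-(\lambda_n-\lambda)T_n .
\end{equation}

\begin{proposition}\label{cond}
Almost surely, $L_n=\E[Z_n\mid X^n]$.
\end{proposition}

\begin{proof}
Equation \eqref{incr} expresses $X^n$ as a function $F_n(\xi,\nu)$, with increments $(\theta-\lambda)\Delta_n+h_n\xi_k+\nu_k$. Since
\[
(\theta-\lambda)\Delta_n+\frac{h_na}{\sqrt n}=(\theta_n-\lambda_n)\Delta_n
\quad\text{and}\quad h_nr_n=\sigma_n\sqrt{\Delta_n},
\]
the image of $Q_n$ under $F_n$ is the law of the sample at the parameter $(\theta_n,\sigma_n,\lambda_n)$. Hence, for every Borel set $A\subset\R^n$,
\[
\E[Z_n\mathbf 1_A(X^n)]=\int_Ap(y;(\theta_n,\sigma_n,\lambda_n))\,dy=\E[L_n\mathbf 1_A(X^n)].\qedhere
\]
\end{proof}

The right side of \eqref{Z} depends on $(\xi,\nu)$ only through
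\[
U_n=\frac1{\sqrt n}\sum_{k=0}^{n-1}\xi_k,\qquad
V_n=\frac1{\sqrt n}\sum_{k=0}^{n-1}(\xi_k^2-1),\qquad
W_n=\frac{N_{T_n}-\lambda T_n}{\sqrt{T_n}}.
\]
To approximate these from the data, let $\langle y\rangle=y-\lfloor y+\frac12\rfloor$ be the representative of $y$ modulo one in $[-\frac12,\frac12)$, and put $\widehat\xi_k=\langle Y_k\rangle/h_n$. Define the $X^n$-measurable variables
\[
\widehat U_n=\frac1{\sqrt n}\sum_{k=0}^{n-1}\big(\widehat\xi_k-\E[\widehat\xi_k]\big),\quad
\widehat V_n=\frac1{\sqrt n}\sum_{k=0}^{n-1}\big(\widehat\xi_k^{\,2}-\E[\widehat\xi_k^{\,2}]\big),\quad
\widehat W_n=\frac{X_{T_n}-x-\theta T_n}{\sqrt{T_n}}-\sigma\widehat U_n .
\]

\begin{lemma}\label{modone}
If $\Delta_n\to0$, then $\widehat U_n-U_n$, $\widehat V_n-V_n$ and $\widehat W_n-W_n$ tend to zero in $L^2$.
\end{lemma}

\begin{proof}
As $\nu_k$ is an integer, \eqref{incr} gives $\widehat\xi_k=\langle h_n\xi_k\rangle/h_n$. So the pairs $(\xi_k,\widehat\xi_k)$ are i.i.d., $|\widehat\xi_k|\le|\xi_k|$, and $\widehat\xi_k=\xi_k$ whenever $|\xi_k|<1/(2h_n)$. For $j=1,2$, it follows that
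\[
\Var\left(\frac1{\sqrt n}\sum_{k=0}^{n-1}\big(\widehat\xi_k^{\,j}-\xi_k^j\big)\right)
=\Var\big(\widehat\xi_0^{\,j}-\xi_0^j\big)
\le4\,\E\Big[\xi_0^{2j}\,\mathbf 1_{\{|\xi_0|\ge1/(2h_n)\}}\Big]\longrightarrow0,
\]
because $\xi_0$ is standard Gaussian and $h_n\to0$. The left side equals $\E[(\widehat U_n-U_n)^2]$ for $j=1$ and $\E[(\widehat V_n-V_n)^2]$ for $j=2$. Finally, \eqref{model} gives $(X_{T_n}-x-\theta T_n)/\sqrt{T_n}=\sigma U_n+W_n$, so that $\widehat W_n-W_n=\sigma(U_n-\widehat U_n)$.
\end{proof}

The last lemma is general. It says that conditioning has no asymptotic effect on a likelihood ratio that is already nearly measurable.

\begin{lemma}\label{transfer}
Let $Z_n>0$ be random variables with $\E Z_n=1$ and $\log Z_n\Rightarrow\ell$, where $\ell$ is a real random variable with $\E e^{\ell}=1$. Let $\mathcal G_n\subset\mathcal F$ be $\sigma$-fields, and let $\ell_n$ be $\mathcal G_n$-measurable with $\log Z_n=\ell_n+o_\P(1)$. Then $\log\E[Z_n\mid\mathcal G_n]=\ell_n+o_\P(1)$.
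\end{lemma}

\begin{proof}
Fix $K>0$. The function $\varphi(y)=\min(e^y,K)$ is bounded and Lipschitz, and $\varphi(\log Z_n)\le Z_n$. Since $\varphi(\ell_n)$ is $\mathcal G_n$-measurable and conditional expectation is a contraction of $L^1$,
\begin{align*}
\E\big|\E[Z_n\mid\mathcal G_n]-Z_n\big|
&\le2\,\E|Z_n-\varphi(\ell_n)|\\
&\le2\big(1-\E\varphi(\log Z_n)\big)+2\,\E|\varphi(\log Z_n)-\varphi(\ell_n)|
\longrightarrow2\big(1-\E\min(e^\ell,K)\big).
\end{align*}
Letting $K\to\infty$, we get $\E[Z_n\mid\mathcal G_n]-Z_n\to0$ in $L^1$. As $1/Z_n\Rightarrow e^{-\ell}$, the quotient $\E[Z_n\mid\mathcal G_n]/Z_n$ tends to $1$ in probability. Taking logarithms gives the claim.
\end{proof}

\section{Proof of Theorem \ref{main}}

The vectors $(\xi_k,\xi_k^2-1)$ are i.i.d.\ and centered, with covariance matrix $\operatorname{diag}(1,2)$ and a law that does not depend on $n$. The variable $N_{T_n}$ is independent of them, and is Poisson with mean $\lambda T_n\to\infty$. The central limit theorem therefore gives $(U_n,V_n,W_n)\Rightarrow\mathcal N(0,\operatorname{diag}(1,2,\lambda))$, whence
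\begin{equation}\label{clt}
S_n:=\left(\frac{U_n}{\sigma},\ \frac{V_n}{\sigma},\ \frac{W_n}{\lambda}-\frac{U_n}{\sigma}\right)^{\mathsf T}\Rightarrow\mathcal N(0,\Gamma).
\end{equation}
Note that $z^{\mathsf T}S_n=aU_n+bV_n+cW_n$ and $z^{\mathsf T}\Gamma z=a^2+2b^2+\lambda c^2$.

We now expand $\log Z_n$. Put $\rho_n=\frac12(1-r_n^{-2})$ and $\kappa_n=\log(\lambda_n/\lambda)=\log(1+c/\sqrt{T_n})$. Substituting $\sum_k\xi_k=\sqrt n\,U_n$, $\sum_k\xi_k^2=n+\sqrt n\,V_n$ and $N_{T_n}=\lambda T_n+\sqrt{T_n}\,W_n$ in \eqref{Z} gives the identity
\[
\log Z_n=\frac a{r_n^2}U_n+\sqrt n\,\rho_nV_n+\sqrt{T_n}\,\kappa_nW_n
-\frac{a^2}{2r_n^2}+n(\rho_n-\log r_n)+\lambda T_n\Big(\kappa_n-\frac c{\sqrt{T_n}}\Big).
\]
By Taylor's formula,
\[
\rho_n=\frac b{\sqrt n}-\frac{3b^2}{2n}+o\Big(\frac1n\Big),\quad
\log r_n=\frac b{\sqrt n}-\frac{b^2}{2n}+o\Big(\frac1n\Big),\quad
\kappa_n=\frac c{\sqrt{T_n}}-\frac{c^2}{2T_n}+o\Big(\frac1{T_n}\Big).
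\]
So the coefficients of $U_n,V_n,W_n$ tend to $a,b,c$, and the three remaining terms tend to $-a^2/2$, $-b^2$ and $-\lambda c^2/2$. Since $(U_n,V_n,W_n)$ is tight,
\begin{equation}\label{full}
\log Z_n=z^{\mathsf T}S_n-\tfrac12z^{\mathsf T}\Gamma z+o_\P(1).
\end{equation}
By \eqref{clt}, $\log Z_n\Rightarrow\ell$, where $\ell$ is Gaussian with mean $-\frac12z^{\mathsf T}\Gamma z$ and variance $z^{\mathsf T}\Gamma z$. In particular, $\E e^\ell=1$.

Define $\widehat S_n$ by the formula in \eqref{clt}, with $\widehat U_n,\widehat V_n,\widehat W_n$ in place of $U_n,V_n,W_n$. This vector is $X^n$-measurable and does not depend on $z$. By Lemma \ref{modone}, $\widehat S_n=S_n+o_\P(1)$. Hence $\widehat S_n\Rightarrow\mathcal N(0,\Gamma)$, and \eqref{full} holds with $\widehat S_n$ in place of $S_n$. We may thus apply Lemma \ref{transfer}, with $\mathcal G_n$ generated by $X^n$ and $\ell_n=z^{\mathsf T}\widehat S_n-\frac12z^{\mathsf T}\Gamma z$. By Proposition \ref{cond}, its conclusion is \eqref{lan}, and the theorem is proved. \qed

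\end{document}
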